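\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Equivalence of regression curves:\\ the optimal exponent of the power loss\\ under normal errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parametric regression curves are called equivalent if their maximal deviation is below a given threshold. Dette, M\"ollenhoff, Volgushev and Bretz (2018) proved that a constrained bootstrap test for this problem has pointwise asymptotic level $\alpha$, under an additional quantile condition if the maximum is attained at several points. This paper constructs a calibrated version of the constrained bootstrap. For normal errors it has level $\alpha$ in finite samples, in all continuous models with compact parameter and covariate spaces and replicated observations.

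The main results concern the gap between the local power and the Neyman--Pearson bound. They hold for normal errors and identifiable models that are twice continuously differentiable in the parameters, at boundary points of the null hypothesis satisfying a mild regularity condition. For the new test the gap is $o(n^{-1/2})$ at almost every such point, although no differentiability in the covariate is assumed. For models that are infinitely differentiable in the parameters we determine, at every such point, the best exponent of decay that any sequence of tests can achieve. It is given by the pointwise H\"older regularity of the boundary, and the new test attains it without a tuning sequence. For non-normal errors with finite variance the test is consistent, and it has asymptotic level $\alpha$ uniformly on compact sets that meet the boundary only in regular points.
\end{abstract}

\section{Introduction}\label{sec1}

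Before the data of two populations are pooled in a dose finding study, or results are transferred from one region to another, one would like to have evidence that the two dose response curves are close. The natural null hypothesis is that their maximal deviation $d_\infty$ is at least a threshold $\eps$. Liu et al.\ (2009) and Gsteiger et al.\ (2011) reject this hypothesis if a pointwise confidence band for the difference lies between $-\eps$ and $\eps$, which is an intersection-union test in the sense of Berger (1982).

Dette et al.\ (2018) compare an estimate of $d_\infty$ with a quantile computed from normal bootstrap data, which are generated under the null hypothesis. Their main result (Theorem 4.2 in the arXiv version) treats fixed parameters. The test is consistent, and its rejection probability at the boundary of the hypotheses tends to $\alpha$ if the difference of the curves has a single extremal point. For several extremal points the upper limit is at most $\alpha$, provided that the $\alpha$-quantile of the limit distribution of the estimator is negative and is not an atom.

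The method has since been extended to common parameters [M\"ollenhoff et al.\ (2020)] and to the $L^1$-distance [Bastian et al.\ (2024)]. The limit $\alpha$ can be obtained for general sets of extremal points if these sets are estimated with the help of a tuning sequence [see Fang and Santos (2019), Dette et al.\ (2020) and Dette and Kokot (2020)]. For the equivalence problem these results describe limits at a fixed parameter. They do not bound the Type I error for a given sample size, and they do not say how much power is given away.

For smooth parametric hypotheses there is a higher order theory. DiCiccio et al.\ (2001) and Lee and Young (2005) show that bootstrapping the signed likelihood root at the constrained estimator is very accurate. Efron and Tibshirani (1998) describe the effect of the curvature of the boundary, and Pfanzagl (1979) relates first and second order efficiency. This theory does not apply to $d_\infty$ in general, because the boundary of the null hypothesis may have corners, or be differentiable without being twice differentiable. Shimodaira (2008) studies non-smooth boundaries in a different asymptotic framework, in which they become flat.

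In this paper we apply the constrained bootstrap to the distance between the fitted curves and the null hypothesis, and add a calibration step. The result improves the theorem of Dette et al.\ (2018) in three respects. The boundary points below are \emph{regular} in the sense of Section \ref{sec2}, which asks less than the quantile condition above.
\begin{itemize}
\item[(i)] For normal errors the level $\alpha$ holds in finite samples, whatever the set of extremal points, and without identifiability or differentiability. For general errors and the models of Dette et al.\ (2018), the conclusions of their theorem hold without the quantile condition, and the asymptotic level is locally uniform.
\item[(ii)] For normal errors and the same models, at almost every regular boundary point the rejection probability is $\alpha-o(n^{-1/2})$ and the local power is within $o(n^{-1/2})$ of the Neyman--Pearson bound. In linear models the confidence band test misses this bound by a multiple of $n^{-1/2}$ wherever the boundary has non-zero curvature.
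\item[(iii)] If the models are also infinitely differentiable in the parameters, the gap to the bound decays with the best possible exponent at \emph{every} regular boundary point. The comparison includes tests designed for this single point.
\end{itemize}

Several ideas are borrowed. The calibration step modifies the maximization over a confidence set of Berger and Boos (1994); see Dufour (2006) and McCloskey (2017) for related corrections. In the form used here, the error probability of the confidence set is not subtracted from the level. Statement (ii) rests on Alexandrov's theorem on concave functions. The lower bound in (iii) adapts the telescoping proof of Bernstein's inverse theorem of approximation theory [see DeVore and Lorentz (1993)]. Its two extreme cases correspond to the impossibility results of Hirano and Porter (2012) for non-differentiable functionals and to the deficiency of the $t$-test found by Hodges and Lehmann (1970).

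Section \ref{sec2} contains the model and a description of the boundary. The test and its level are discussed in Section \ref{sec3}, and its power in Section \ref{sec4}. Section \ref{sec5} gives examples. Assumptions and proofs are collected in Section \ref{sec6}.

\section{Equivalence of regression curves}\label{sec2}

We number the combinations of a group and a dose level by $i=1,\dots,K$. Cell $i$ belongs to the group $\ell(i)\in\{1,2\}$, has the covariate $x_i\in\Xc$ and contains the observations
\begin{equation}\label{model}
Y_{i,j}=m_{\ell(i)}(x_i,\beta_{\ell(i)})+\eta_{i,j},\qquad j=1,\dots,n_i .
\end{equation}
The total sample size is $n=\sum_i n_i$, and $\beta=(\beta_1,\beta_2)$ lies in a compact set $B=B_1\times B_2\subset\R^p$. The errors are independent and centered, with variance $\sigma_\ell^2$ in group $\ell$, and $\sigma=(\sigma_1,\sigma_2)$ is unknown. The symbols $\PP_{b,\sigma}$ and $\EE_{b,\sigma}$ always refer to \emph{normal} errors. For general errors we write $\PP_b$.

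Let $\Delta(x,b)=m_1(x,b_1)-m_2(x,b_2)$ and $d_\infty(b)=\max_{x\in\Xc}|\Delta(x,b)|$. For $\eps>0$ the hypotheses are
\begin{equation}\label{hyp}
H_0: d_\infty(\beta)\ge\eps\quad\mbox{versus}\quad H_1: d_\infty(\beta)<\eps ,
\end{equation}
and $B_0=\{b\in B: d_\infty(b)\ge\eps\}$. Throughout, $\alpha\in(0,1/2)$, $\Phi$ is the standard normal distribution function and $z=\Phi^{-1}(1-\alpha)>0$.

Write $\bar Y\in\R^K$ for the vector of cell means and $\mu(b)$ for its expectation under the parameter $b$. We use the inner product
$$
\langle y,\tilde y\rangle_\sigma=\sum_{i=1}^K\frac{n_i}{n}\,\frac{y_i\tilde y_i}{\sigma_{\ell(i)}^2}
$$
with norm $\|\cdot\|_\sigma$, while $|\cdot|$ is the Euclidean norm. The standardized distance from $b$ to the null hypothesis is
\begin{equation}\label{delta}
\delta_n(b,\sigma)=\sqrt n\,\min_{a\in B_0}\|\mu(b)-\mu(a)\|_\sigma .
\end{equation}
The Neyman--Pearson lemma, applied to a minimizer $a$, shows that every test $\phi_n$ of level $\alpha$ satisfies
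\begin{equation}\label{NP}
\EE_{b,\sigma}\phi_n\le\Phi(\delta_n(b,\sigma)-z).
\end{equation}
This bound is the power of a test that knows the alternative, the closest null parameter and both variances.

A parameter $\beta$ with $d_\infty(\beta)=\eps$ is called a \emph{boundary point}, and $\Ec=\{x\in\Xc:|\Delta(x,\beta)|=\eps\}$ is its set of extremal points. We call it \emph{regular} if it is an interior point of $B$, the Jacobian $J$ of $\mu$ at $\beta$ has rank $p$, and there is a vector $u\in\R^p$ with
\begin{equation}\label{reg}
u^T\tfrac{\partial}{\partial b}|\Delta(x,b)|\,\big|_{b=\beta}>0\qquad\mbox{for all }x\in\Ec .
\end{equation}
The first two requirements are the usual ones for asymptotic normality of the least squares estimator $\hat\beta$. The limit of $\sqrt n(d_\infty(\hat\beta)-\eps)$ found by Dette et al.\ (2018) is the maximum $\mathcal Z$ over $\Ec$ of the left-hand side of \eqref{reg}, with $u$ replaced by a non-degenerate centered normal vector. Hence \eqref{reg} says that $\PP(\mathcal Z<0)>0$. It follows from their quantile condition, and for a single extremal point it means that the asymptotic variance is positive.

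Condition \eqref{reg} holds automatically if each model is a linear combination, with free coefficients, of functions that may depend on further parameters. Indeed, if $u$ consists of the true coefficients and zeros otherwise, the left-hand side of \eqref{reg} equals $\eps$. This covers polynomial, EMAX, exponential and logistic models.

\begin{lemma}\label{lem1}
Let Assumptions \ref{A1} and \ref{A3} hold and let $\beta$ be a regular boundary point. Use orthonormal coordinates $b=(b',b'')\in\R^{p-1}\times\R$ whose last axis has the direction $u$. Then there is a Lipschitz function $\psi$ such that, in a neighbourhood of $\beta$,
$$
\operatorname{sign}(d_\infty(b)-\eps)=\operatorname{sign}(b''-\psi(b')).
$$
For some constant $C$ the function $\psi(b')-C|b'|^2$ is concave. If $\Ec$ consists of one point, then $\psi$ is differentiable at $\beta'$.
\end{lemma}

Whenever a regular boundary point is considered, we fix one such representation.

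\section{Comparing curves by a calibrated bootstrap}\label{sec3}

Let $\hat\beta$ be a least squares estimator over $B$. As the groups have separate parameters, it minimizes $\|\bar Y-\mu(b)\|_\sigma$ for every $\sigma$. The variances are estimated from the replications by
$$
\hat\sigma_\ell^2=\frac{\sum_{i:\ell(i)=\ell}\sum_{j}(Y_{i,j}-\bar Y_i)^2}{\sum_{i:\ell(i)=\ell}(n_i-1)} .
$$
If one of these estimates vanishes, we do not reject. We also need the confidence set
$$
\Cc=\big\{(b,\sigma):\ n\|\bar Y-\mu(b)\|_\sigma^2\le\chi,\quad \gamma_n^{-1}\le\hat\sigma_\ell/\sigma_\ell\le\gamma_n\ \ (\ell=1,2)\big\}.
$$
Here $\chi$ is the $(1-\alpha/4)$-quantile of the $\chi^2_K$-distribution, and $\gamma_n$ is the smallest number in $[2,\infty)$ for which the conditions on the variances hold with probability at least $1-\alpha/4$ under normal errors. Thus
\begin{equation}\label{cover}
\PP_\vartheta(\vartheta\notin\Cc)\le\alpha/2\qquad\mbox{for all }\vartheta=(b,\sigma).
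\end{equation}
Note that $\chi>z^2$, and that $\gamma_n=2$ for large samples.

\begin{algorithm}[calibrated constrained bootstrap]\label{alg}\mbox{}
\begin{itemize}
\item[(1)] Compute $T=\delta_n(\hat\beta,\hat\sigma)$ and a point $\tilde\beta\in B_0$ at which the corresponding minimum in \eqref{delta} is attained.
\item[(2)] Let $c_n(b,\sigma)$ be the $(1-\alpha)$-quantile of $T$ under $\PP_{b,\sigma}$. Put $U=T-c_n(\tilde\beta,\hat\sigma)$ if $T>0$, and $U=-1$ if $T=0$.
\item[(3)] For $\vartheta=(b,\sigma)$ with $b\in B_0$ define the margin
\begin{equation}\label{margin}
t_n(\vartheta)=\min\big\{t\ge0:\ \PP_\vartheta(U>0)-\PP_\vartheta(0<U\le t,\ \vartheta\in\Cc)\le\alpha\big\}.
\end{equation}
\item[(4)] With the convention $\sup\emptyset=0$, reject the null hypothesis in \eqref{hyp} if
\begin{equation}\label{test}
U>\hat t:=\sup\{t_n(b,\sigma):\ (b,\sigma)\in\Cc,\ b\in B_0\}.
\end{equation}
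\end{itemize}
\end{algorithm}

The rule $U>0$ is a constrained bootstrap test. Steps (3) and (4) change it only if its Type I error exceeds $\alpha$ at some null parameter in $\Cc$. The minimum in \eqref{margin} exists by \eqref{cover} and right continuity. All minimizers are chosen measurably, so that $\hat t$ is universally measurable. The proof of the following theorem is given in the Appendix.

\begin{theorem}\label{thm1}
Suppose that Assumption \ref{A1} holds.
\begin{itemize}
\item[(1)] For normal errors and every sample size,
$$
\PP_{b,\sigma}(U>\hat t)\le\alpha\qquad\mbox{for all }b\in B_0,\ \sigma\in(0,\infty)^2 .
$$
\end{itemize}
For general errors suppose in addition that Assumptions \ref{A2} and \ref{A3} hold.
\begin{itemize}
\item[(2)] If $d_\infty(\beta)>\eps$, then $\PP_\beta(U>\hat t)\to0$. If $D\subset B_0$ is compact and every $\beta\in D$ with $d_\infty(\beta)=\eps$ is regular, then
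$$
\limsup_{n\to\infty}\ \sup_{\beta\in D}\PP_\beta(U>\hat t)\le\alpha .
$$
\item[(3)] Let $\beta$ be a regular boundary point such that $\psi$ is differentiable at $\beta'$, for example one with a single extremal point. If $\beta_n-\beta=O(n^{-1/2})$ and $d_\infty(\beta_n)\le\eps$, then
$$
\PP_{\beta_n}(U>\hat t)-\Phi(\delta_n(\beta_n,\sigma)-z)\to0 .
$$
In particular, $\PP_\beta(U>\hat t)\to\alpha$.
\item[(4)] If $\delta_n(\beta_n,\sigma)\to\infty$, then $\PP_{\beta_n}(U>\hat t)\to1$. This includes every fixed alternative.
\end{itemize}
\end{theorem}

\begin{remark}\mbox{}\\
(a) Part (1) includes flat EMAX curves, for which the parameters are not identifiable, and parameters on the boundary of $B$. Both cases lie outside the theory of Dette et al.\ (2018).\\
(b) As in that paper, the results refer to exact bootstrap probabilities. An implementation needs nested simulation and a maximization over $\Cc$. We do not study the resulting numerical error and report no simulations.
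\end{remark}

\section{Comparing the power with the Neyman--Pearson bound}\label{sec4}

In this section the errors are normal. Fix any constant $C_0>1$. The \emph{loss} of a test $\phi_n$ at a regular boundary point $\beta$ is
\begin{equation}\label{loss}
\Lambda_n(\phi_n,\beta)=\sup\big|\EE_{b,\sigma}\phi_n-\Phi(\delta_n(b,\sigma)-z)\big| ,
\end{equation}
where the supremum is taken over $\sigma\in[1/C_0,C_0]^2$ and all $b$ with $d_\infty(b)\le\eps$ and $|b-\beta|\le C_0/\sqrt n$. Since $\delta_n=0$ on the boundary, the loss bounds the error in the nominal level at $\beta$ and at the neighbouring boundary points. By \eqref{NP}, it also bounds the local power that any test of level $\alpha$ could gain over $\phi_n$. We write $\Lambda_n^*(\beta)$ for the loss of the test \eqref{test}.

For $s\in[0,2]$ consider the condition
\begin{equation}\label{holder}
\psi(b')=Q(b')+O(|b'-\beta'|^{1+s})\quad\mbox{as }b'\to\beta',\quad\mbox{for a polynomial $Q$ of degree at most 2}.
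\end{equation}
It always holds for $s=0$. Let $s(\beta)$ be the supremum of all $s\in[0,2]$ for which it holds. The next two theorems are the main results of this paper.

\begin{theorem}\label{thm2}
Suppose that the errors are normal and that Assumptions \ref{A1}--\ref{A3} hold. Let $\beta$ be a regular boundary point.
\begin{itemize}
\item[(1)] If $\psi$ is differentiable at $\beta'$, then $\Lambda_n^*(\beta)\to0$.
\item[(2)] For all regular boundary points outside a set of $(p-1)$-dimensional Hausdorff measure zero,
$$
\Lambda_n^*(\beta)=o(n^{-1/2}).
$$
\item[(3)] Let \eqref{holder} hold for some $s\in(0,2]$. If $s>1$, assume also that $\mu$ is three times continuously differentiable near $\beta$. Then
$$
\Lambda_n^*(\beta)=O(n^{-s/2}).
$$
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm3}
Under the assumptions of Theorem \ref{thm2}, let $(\phi_n)$ be any sequence of possibly randomized tests. It may depend on $\beta$ and need not have level $\alpha$.
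\begin{itemize}
\item[(1)] If $\Lambda_n(\phi_n,\beta)\to0$, then $\psi$ is differentiable at $\beta'$.
\item[(2)] We have $\liminf_{n\to\infty}n\Lambda_n(\phi_n,\beta)>0$.
\item[(3)] If $\mu$ is infinitely differentiable near $\beta$, then
$$
\limsup_{n\to\infty}\frac{\log\Lambda_n(\phi_n,\beta)}{\log n}\ \ge\ -\frac{s(\beta)}2\ =\ \limsup_{n\to\infty}\frac{\log\Lambda^*_n(\beta)}{\log n}.
$$
\end{itemize}
\end{theorem}

\begin{remark}\label{rem2}\mbox{}\\
(a) The bootstrap step is essential for Theorem \ref{thm2}(2). Suppose that $\psi$ has a second order Taylor expansion at $\beta'$. Formula \eqref{prob} below shows that, for the parameters in \eqref{loss}, the test $T>z$ has the rejection probability
$$
\Phi\big(\delta_n(b,\sigma)-z-\kappa/\sqrt n\big)+o(n^{-1/2}),
$$
where $\kappa$ is a curvature term. In linear models, and for $\hat\beta$ near $\beta$, this is the confidence band test with the variance estimates $\hat\sigma_\ell^2$, because the null hypothesis is a union of half-spaces. In this case $\psi$ is concave, and $\kappa$ is positive and bounded away from zero unless the Hessian of $\psi$ vanishes. The band test then has a loss of exact order $n^{-1/2}$.\\
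(b) By Theorem \ref{thm3}(1), no test has vanishing loss at a corner of the boundary. This applies also to tests whose rejection probability tends to $\alpha$ at the corner itself. At such points Theorem \ref{thm1} gives the level of the new test and its consistency whenever $\delta_n\to\infty$. We do not claim that it is more powerful there than the test of Dette et al.\ (2018).
\end{remark}

\section{Examples}\label{sec5}

In the following examples the errors are normal, Assumptions \ref{A1}--\ref{A3} hold, and $\beta$ is a regular boundary point.

\begin{example}[a non-degenerate extremal point]
Let $\Xc$ be an interval, let the models be infinitely differentiable in $(x,b)$, and let $\Ec=\{x_0\}$. Suppose that $x_0$ is an interior point with $\partial_x^2\Delta(x_0,\beta)\ne0$, or an end point with $\partial_x\Delta(x_0,\beta)\ne0$. Then the extremal point is a smooth function of $b$ near $\beta$, and so $d_\infty$ and $\psi$ are smooth. Hence $\Lambda_n^*(\beta)$ is of exact order $1/n$, and no test has a loss of smaller order. For two quadratic models with an interior extremal point, the loss of the band test is of order $n^{-1/2}$ by Remark \ref{rem2}(a).
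\end{example}

\begin{example}[a flat extremal point]
Consider two polynomials of degree four on $\Xc=[-1,1]$ with $\Delta(x,\beta)=\eps(1-x^4)$, and let $u$ be the direction of the intercept of $m_1$. Adding a small polynomial $\sum_{j=0}^4a_jx^j$ to the difference gives
$$
d_\infty=\eps+a_0+\max_{|x|\le1}\Big(\sum_{j=1}^4a_jx^j-\eps x^4\Big).
$$
The maximum is $O(|a|^{4/3})$, and it is a positive multiple of $|a_1|^{4/3}$ if $a_2=a_3=a_4=0$. Therefore $s(\beta)=1/3$ and $\Lambda_n^*(\beta)=O(n^{-1/6})$. Although the extremal point is unique, no test achieves a better exponent.
\end{example}

\begin{example}[sharpness of the exponent in Theorem \ref{thm2}(2)]
Let $w(t)=2-t^2+w_0(t)$ with $w_0(t)=\sum_{j\ge1}j^{-2}4^{-j}\cos(2^jt)$. This function is even, concave and twice continuously differentiable. Let $\Xc\subset\R^2$ be the polar of the convex body $\{(t,y):|t|\le1,\ |y|\le w(t)\}$, and put $m_\ell(x,b_\ell)=x^Tb_\ell$ and $\eps=1$. Then $d_\infty$ is the norm of $b_1-b_2$ that has this body as its unit ball. A relatively open part of the boundary is therefore the graph $b_{12}=b_{22}+w(b_{11}-b_{21})$.

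Suppose that \eqref{holder} holds with $s>1$ at a point of this part. Then $|w_0(t_0+h)-Q(h)|\le C|h|^{1+s}$ for some $t_0$, some quadratic polynomial $Q$ and all real $h$. Let $k$ be a Schwartz function whose Fourier transform is supported in $(1/2,2)$ and equals 1 at the point 1. Integration against $2^jk(2^jh)$ gives $j^{-2}4^{-j}=O(2^{-j(1+s)})$, which is false. Hence $s(\beta)=1$ on the whole part, and at none of its points can a test have the loss $O(n^{-1/2-\gamma})$ with $\gamma>0$.
\end{example}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Bastian, P., Dette, H., Koletzko, L. and M\"ollenhoff, K. (2024). Comparing regression curves: an $L^1$-point of view. \emph{Ann. Inst. Statist. Math.} 76. arXiv:2302.01121.
\item Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. \emph{Technometrics} 24, 295--300.
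\item Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.
\item Dette, H. and Kokot, K. (2020). Efficient tests for bio-equivalence in functional data. arXiv:2004.12364.
\item Dette, H., Kokot, K. and Aue, A. (2020). Functional data analysis in the Banach space of continuous functions. \emph{Ann. Statist.} 48, 1168--1192.
\item Dette, H., M\"ollenhoff, K., Volgushev, S. and Bretz, F. (2018). Equivalence of regression curves. \emph{J. Amer. Statist. Assoc.} 113, 711--729. arXiv:1505.05266.
\item DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.
\item DiCiccio, T. J., Martin, M. A. and Stern, S. E. (2001). Simple and accurate one-sided inference from signed roots of likelihood ratios. \emph{Canad. J. Statist.} 29, 67--76.
\item Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters: a general approach to finite-sample inference and nonstandard asymptotics. \emph{J. Econometrics} 133, 443--477.
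\item Efron, B. and Tibshirani, R. (1998). The problem of regions. \emph{Ann. Statist.} 26, 1687--1718.
\item Evans, L. C. and Gariepy, R. F. (1992). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.
\item Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. \emph{Rev. Econ. Stud.} 86, 377--412.
\item Gsteiger, S., Bretz, F. and Liu, W. (2011). Simultaneous confidence bands for nonlinear regression models with application to population pharmacokinetic analyses. \emph{J. Biopharm. Statist.} 21, 708--725.
\item Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80, 1769--1790.
\item Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. \emph{Ann. Math. Statist.} 41, 783--801.
\item Lee, S. M. S. and Young, G. A. (2005). Parametric bootstrapping with nuisance parameters. \emph{Statist. Probab. Lett.} 71, 143--153.
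\item Liu, W., Bretz, F., Hayter, A. J. and Wynn, H. P. (2009). Assessing nonsuperiority, noninferiority, or equivalence when comparing two regression models over a restricted covariate region. \emph{Biometrics} 65, 1279--1287.
\item McCloskey, A. (2017). Bonferroni-based size-correction for nonstandard testing problems. \emph{J. Econometrics} 200, 17--35.
\item M\"ollenhoff, K., Bretz, F. and Dette, H. (2020). Equivalence of regression curves sharing common parameters. \emph{Biometrics} 76, 518--529.
\item Pfanzagl, J. (1979). First order efficiency implies second order efficiency. In \emph{Contributions to Statistics: Jaroslav H\'ajek Memorial Volume}. Reidel.
\item Shimodaira, H. (2008). Testing regions with nonsmooth boundaries via multiscale bootstrap. \emph{J. Statist. Plann. Inference} 138, 1227--1241.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
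\end{list}}

\section{Appendix: Technical details}\label{sec6}

We work with the following assumptions, which correspond to those of Dette et al.\ (2018).

\begin{assumption}\label{A1}
The sets $\Xc$, $B_1$, $B_2$ are compact subsets of Euclidean spaces, $m_\ell$ is continuous on $\Xc\times B_\ell$, the set $B_0$ is not empty, and $n_i\ge2$ for all $i$.
\end{assumption}

\begin{assumption}\label{A2}
A design is given for every large $n$, with fixed cells, and each ratio $n_i/n$ has a positive limit. The errors are independent. Within group $\ell$ they have a fixed distribution with mean 0 and variance $\sigma_\ell^2\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{A3}
The map $\mu$ is injective on $B$. In the interior of $B_\ell$ the first two derivatives of $m_\ell$ with respect to $b_\ell$ exist and are continuous in $(x,b_\ell)$.
\end{assumption}

The letters $c,C,k$ denote positive constants that may change from line to line.

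\paragraph{Proof of Lemma \ref{lem1}:}
Put $\mathcal N=\{x:|\Delta(x,\beta)|\ge\eps-\theta\}$. By \eqref{reg} and compactness, for small $\theta>0$ there is a cylinder centered at $\beta$ on which $|\Delta(x,b)|\ge\eps/2$ and $\partial|\Delta(x,b)|/\partial b''\ge c$ for all $x\in\mathcal N$. After decreasing $\theta$ and the base of the cylinder, the equation $|\Delta(x,b',b'')|=\eps$ has exactly one solution $b''=\psi_x(b')$ in the cylinder for each $x\in\mathcal N$. By the implicit function theorem, $\psi_x$ and its first two derivatives are bounded and continuous in $(x,b')$.

For $b$ near $\beta$ and $x\notin\mathcal N$ we have $|\Delta(x,b)|\le\eps-\theta/2$. Hence $\psi=\min_{x\in\mathcal N}\psi_x$ describes the sign of $d_\infty-\eps$. It is Lipschitz, and $\psi-C|\cdot|^2$ is a minimum of concave functions for large $C$. If $\Ec=\{x_0\}$, every minimizing $x$ tends to $x_0$ as $b'\to\beta'$. Since
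$$
\psi_x(b')-\psi_x(\beta')\le\psi(b')-\psi(\beta')\le\psi_{x_0}(b')-\psi_{x_0}(\beta')
$$
for such $x$, the function $\psi$ is differentiable at $\beta'$. \hfill$\Box$

\medskip

We record three facts about a regular boundary point $\beta$, which hold uniformly for $\sigma$ in compact subsets of $(0,\infty)^2$. As $\mu$ is injective and $J$ has full rank,
\begin{equation}\label{bilip}
|a-b|\le C|\mu(a)-\mu(b)|\qquad\mbox{for all $a\in B$ and all $b$ near $\beta$}.
\end{equation}
Together with the Lipschitz property of $\psi$ this gives, for $b$ near $\beta$,
\begin{equation}\label{vertical}
c\sqrt n\,(\psi(b')-b'')^+\le\delta_n(b,\sigma)\le C\sqrt n\,(\psi(b')-b'')^+ .
\end{equation}
Finally, if $b\notin B_0$ is near $\beta$, then every minimizer $a$ in \eqref{delta} satisfies
\begin{equation}\label{nearest}
|a-\beta|\le C|b-\beta|\qquad\mbox{and}\qquad d_\infty(a)=\eps .
\end{equation}
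The inequality follows from \eqref{bilip} and $\beta\in B_0$. If $d_\infty(a)>\eps$, then $a$ is an unconstrained local minimizer, so that $\langle D\mu(a)(a-b),\mu(a)-\mu(b)\rangle_\sigma=0$. This is impossible, because the left-hand side is $(1+o(1))\|J(a-b)\|^2_\sigma$ as $b\to\beta$.

\paragraph{Proof of Theorem \ref{thm1}:}\mbox{}\\
\emph{Proof of (1).} Let $\vartheta=(b,\sigma)$ with $b\in B_0$. If $\vartheta\in\Cc$, then $\hat t\ge t_n(\vartheta)$. Therefore
\begin{equation}\label{incl}
\{U>\hat t\}\subset\{U>0\}\setminus\{0<U\le t_n(\vartheta),\ \vartheta\in\Cc\},
\end{equation}
and the assertion follows from \eqref{margin}.

\medskip\noindent
\emph{Proof of (4).} For the true parameter $b$ put $\Xi=\sqrt n\|\bar Y-\mu(b)\|_{\hat\sigma}$. The least squares property gives
$$
|T-\delta_n(b,\hat\sigma)|\le\sqrt n\|\mu(\hat\beta)-\mu(b)\|_{\hat\sigma}\le2\Xi .
$$
The variables $\Xi$ are tight, and for normal errors their distribution does not depend on $(b,\sigma)$. Hence there is a constant $c_0$ with $\PP_{b,\sigma}(T>c_0)\le\alpha/2$ for all $b\in B_0$, $\sigma$ and $n$. It follows that $c_n\le c_0$ on the null hypothesis. By $U\le T$ and \eqref{cover}, also $t_n\le c_0$. So the test rejects whenever $T>2c_0$. If $\delta_n(\beta_n,\sigma)\to\infty$, then $T\to\infty$ in probability, because $\hat\sigma$ is consistent.

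\medskip\noindent
\emph{The limit distribution of $U$.} Let $\beta$ be a regular boundary point, let the true parameters satisfy $\beta_n\to\beta$, and let $\sqrt n(\psi(\beta_n')-\beta_n'')$ be bounded. The errors either satisfy Assumption \ref{A2}, in which case $\sigma_n=\sigma$, or are normal with $\sigma_n\to\sigma\in(0,\infty)^2$. Put $\vartheta_n=(\beta_n,\sigma_n)$. By the Arzel\`a--Ascoli theorem we may pass to a subsequence along which
$$
\sqrt n\big(\psi(\beta_n'+v'/\sqrt n)-\beta_n''\big)\to\psi_\infty(v')
$$
locally uniformly. Let $N=\{v\in\R^p:v''\ge\psi_\infty(v')\}$. Write $\|\cdot\|$ for the limit of the norms $\|\cdot\|_{\sigma_n}$, equip $\R^p$ with the norm $\|Jv\|$, and let $Ay$ be the minimizer of $\|y-Jv\|$ over $v$. Almost every $v$ has a unique nearest point $P_Nv$ in $N$, since this is true wherever the Lipschitz function $\dist(\cdot,N)$ is differentiable.

Consider non-random data with $\sqrt n(\bar Y-\mu(\beta_n))\to y$ and $\hat\sigma\to\sigma$. By \eqref{bilip}, the sequences $\sqrt n(\hat\beta-\beta_n)$ and $\sqrt n(\tilde\beta-\beta_n)$ are bounded. Moreover, $\sqrt n(\mu(\beta_n+v/\sqrt n)-\mu(\beta_n))\to Jv$ locally uniformly. Consequently
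$$
\sqrt n(\hat\beta-\beta_n)\to Ay,\qquad T\to\dist(Ay,N),\qquad\sqrt n(\tilde\beta-\beta_n)\to P_NAy,
$$
where the last statement requires the nearest point to be unique. If $Ay$ is an interior point of $N$, then $T=0$ for large $n$.

Let $Z$ be standard normal with respect to $\|\cdot\|$, and let $V=AZ$. If $w_n\to w$ and $\varsigma_n\to\sigma$, the extended continuous mapping theorem [van der Vaart (1998), Theorem 18.11] shows that $T$ converges in distribution to $\dist(w+V,N)$ under $\PP_{\beta_n+w_n/\sqrt n,\varsigma_n}$. The support of this limit is an interval. Hence the quantiles $c_n(\beta_n+w_n/\sqrt n,\varsigma_n)$ converge to its $(1-\alpha)$-quantile $c_\infty(w)$, which is continuous in $w$. By the central limit theorem and a second application of the mapping theorem, for both kinds of errors,
\begin{equation}\label{limit}
\big(U,1\{\vartheta_n\in\Cc\}\big)\stackrel{\mathcal D}{\longrightarrow}\big(U_\infty,1\{\|Z\|^2\le\chi\}\big).
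\end{equation}
Here $U_\infty=\dist(V,N)-c_\infty(P_NV)$ if $V\notin N$, and $U_\infty=-1$ otherwise.

We claim that $U_\infty$ has no atom at any $t\ge0$. Otherwise there is a compact set $M\subset N^c$ of positive Lebesgue measure on which $P_N$ is unique, hence continuous, and $\dist(v,N)=t+c_\infty(P_Nv)$. For $0<\lambda<1$ let $M_\lambda$ be the image of $M$ under $v\mapsto v_\lambda=\lambda v+(1-\lambda)P_Nv$. The only nearest point of $v_\lambda$ in $N$ is $P_Nv$, and its distance is $\lambda(t+c_\infty(P_Nv))>0$. So the compact sets $M_\lambda$ are pairwise disjoint. The nearest point property gives $\langle J(P_Nv-P_Nw),J(v-w)\rangle\ge0$, and therefore $\|J(v_\lambda-w_\lambda)\|\ge\lambda\|J(v-w)\|$. Thus each of the uncountably many disjoint sets $M_\lambda$ has positive measure, which is a contradiction.

It follows from \eqref{limit} that the monotone functions
$$
h_n(t)=\PP(U>0)-\PP(0<U\le t,\ \vartheta_n\in\Cc)
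$$
converge uniformly on $[0,\infty)$ to a continuous function $h$, which is the same for both kinds of errors.

\medskip\noindent
\emph{Proof of (2).} It suffices to consider subsequences with $\beta_n\in B_0$ and $\beta_n\to\beta$. If $d_\infty(\beta)>\eps$, consistency of $\hat\beta$ gives $\PP_{\beta_n}(T=0)\to1$. The same holds if $\beta$ is a regular boundary point and $\sqrt n(\beta_n''-\psi(\beta_n'))\to\infty$, because $\hat\beta-\beta_n=O_\PP(n^{-1/2})$ and $\psi$ is Lipschitz. In the remaining case, \eqref{incl} bounds the rejection probability by $h_n(t_n(\vartheta_n))$. This differs by $o(1)$ from the corresponding quantity for normal errors, which is at most $\alpha$.

\medskip\noindent
\emph{Proof of (3).} If $\psi$ is differentiable at $\beta'$ and $\beta_n-\beta=O(n^{-1/2})$, every limit set $N$ is a half-space. Then $\dist(V,N)=(r+Z_1)^+$, where $Z_1$ is the coordinate of $Z$ along a unit vector, and $c_\infty=z$ on the boundary of $N$. We have $r\le0$ if $\beta_n\in B_0$, and $r=\lim\delta_n(\beta_n,\sigma_n)$ if $d_\infty(\beta_n)\le\eps$. Moreover,
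$$
h(t)=\Phi(r-z)-\PP(z<r+Z_1\le z+t,\ \|Z\|^2\le\chi).
$$
As $\chi>z^2$, we get $h(t)<\alpha$ for all $t>0$ whenever $r\le0$. Applied to normal errors, this shows that $t_n(b,\varsigma)\to0$ uniformly over $b\in B_0$ with $|b-\beta|\le C/\sqrt n$ and over $\varsigma\in[1/C,C]^2$, for every $C$. By \eqref{bilip}, all points of $\Cc$ satisfy these two bounds with probability close to one if $C$ and $n$ are large. Hence $\hat t\to0$ in probability, and the rejection probability tends to $\Phi(r-z)$. \hfill$\Box$

\paragraph{Proof of Theorem \ref{thm2}:}
Part (1) follows from the preceding argument, which allows normal errors with $\sigma_n\to\sigma$.

For (2) we use Alexandrov's theorem: a concave function on an open convex set has a second order Taylor expansion at almost every point [see Evans and Gariepy (1992), Section 6.4]. The regular boundary points are covered by countably many of the graphs in Lemma \ref{lem1}. We may therefore assume that $\psi(b')=Q(b')+o(|b'-\beta'|^2)$ for a polynomial $Q$ of degree at most 2.

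Parts (2) and (3) are now proved together. Write the true parameter as $b=\beta+v/\sqrt n$ and define
$$
y(v)=\sqrt n(\mu(b)-\mu(\beta)),\qquad\Gamma(v)=\sqrt n(\psi(b')-b''),
$$
so that $b\in B_0$ if and only if $\Gamma(v)\le0$. Let
$$
Z=\sqrt n(\bar Y-\mu(b)),\qquad S=\sqrt n(\hat\sigma_\ell^2-\sigma_\ell^2)_{\ell=1,2}.
$$
These vectors are independent and centered, all their moments are bounded, and $Z$ is standard normal with respect to $\|\cdot\|_\sigma$. By normal and chi-square tail bounds, the complement of $\Omega=\{|Z|+|S|\le\log n\}$ has probability $O(n^{-j})$ for every $j$.

The estimates below hold on $\Omega$, for every fixed $C_1$ and all large $n$, uniformly in $|v|\le C_1\log n$ and $\sigma\in[1/C_1,C_1]^2$. We write $O_*(a_n)$ for a term bounded by $Ca_n(1+|v|+|Z|+|S|)^k$, where $Z$ and $S$ are omitted if the term is not random. The constants may depend on $C_1$.

Let $\ddot\mu$ be the second derivative of $\mu$ at $\beta$. There are a linear form $g\ne0$ and a quadratic form $q$ such that
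\begin{equation}\label{taylor}
\begin{split}
\Gamma(v)&=g(v)+n^{-1/2}q(v)+O_*(e_n),\\
y(v)&=Jv+\tfrac12n^{-1/2}\ddot\mu[v,v]+O_*(e_n),\\
Dy(v)&=J+n^{-1/2}\ddot\mu[v,\cdot]+O_*(e_n).
\end{split}
\end{equation}
In case (3) this holds with $e_n=n^{-s/2}$. In case (2) it holds with some $e_n=o(n^{-1/2})$, obtained from the Taylor remainders on the ball of radius $n^{-1/4}$ around $\beta$, and we may take $e_n\ge1/n$. In both cases $Dy(v)=J+O_*(n^{-1/2})$, and all terms $O_*(e_n)$ and $O_*(n^{-1/2})$ tend to zero uniformly. We show that $\Lambda_n^*(\beta)=O(e_n)$.

\medskip\noindent
\emph{Step 1: expansion of the distance.} Define $\tau=\tau_\sigma>0$ and $\nu\in\R^p$ by
$$
g(w)=\tau\langle J\nu,Jw\rangle_\sigma\quad\mbox{for all }w,\qquad\|J\nu\|_\sigma=1 .
$$
Let $\Pi w=w-\nu g(w)/\tau$, and let $Ay$ be the minimizer of $\|y-Jw\|_\sigma$ over $w$. Put
$$
G(w)=\tfrac12\langle J\nu,\ddot\mu[w,w]\rangle_\sigma,\qquad R=G-q/\tau,\qquad
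\rho(y)=\langle J\nu,y\rangle_\sigma-n^{-1/2}R(\Pi Ay),
$$
and $r_\sigma(v)=\rho(y(v))$. All coefficients are smooth functions of $\sigma$, with derivatives bounded uniformly in $n$. From \eqref{taylor} we obtain
\begin{equation}\label{r1}
r_\sigma(v)=g(v)/\tau+n^{-1/2}\{G(v)-R(\Pi v)\}+O_*(e_n).
\end{equation}
Thus $r_\sigma(v)-\Gamma(v)/\tau=n^{-1/2}\{R(v)-R(\Pi v)\}+O_*(e_n)$. Since $|R(v)-R(\Pi v)|\le C|g(v)|\,|v|$, it follows that
\begin{equation}\label{r2}
r_\sigma(v)=\tau^{-1}\Gamma(v)\{1+O_*(n^{-1/2})\}+O_*(e_n).
\end{equation}
We claim that
\begin{equation}\label{r3}
\delta_n(b,\sigma)=r_\sigma(v)^++O_*(e_n).
\end{equation}
For $\Gamma(v)\le0$ this is clear from \eqref{r2}, so let $\Gamma(v)>0$. Because $\Pi AJ\nu=0$, the gradient of $\rho$ is the sum of $J\nu$ and a vector orthogonal to $J\nu$ of norm $O(n^{-1/2}|y|)$. For $|y|\le C(1+|v|)$ its norm therefore lies between 1 and $1+O_*(1/n)$.

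By \eqref{nearest}, a nearest null point $\beta+w/\sqrt n$ satisfies $|w|\le C|v|$ and $\Gamma(w)=0$. Hence $r_\sigma(w)=O_*(e_n)$, and
$$
r_\sigma(v)\le\{1+O_*(1/n)\}\|y(v)-y(w)\|_\sigma+O_*(e_n)=\delta_n(b,\sigma)+O_*(e_n).
$$
Conversely, follow the curve $t\mapsto y(v-t\nu)$ until $\Gamma(v-t\nu)=0$, which happens for some $t\le C(1+|v|)$ by \eqref{taylor}. The negative velocity of the curve and the gradient of $\rho$ both equal $J\nu+O_*(n^{-1/2})$, so the cosine of their angle is $1-O_*(1/n)$. Thus $\rho$ decreases by at least $1-O_*(1/n)$ per unit of arc length, and its final value is $O_*(e_n)$. The length of the curve is at least $\delta_n(b,\sigma)$. This gives $\delta_n(b,\sigma)\le r_\sigma(v)+O_*(e_n)$ and proves \eqref{r3}.

\medskip\noindent
\emph{Step 2: expansion of the statistic.} Decompose $Z=Z_1J\nu+JZ_2+Z_3$ with
$$
Z_1=\langle J\nu,Z\rangle_\sigma,\qquad Z_2=\Pi AZ,\qquad Z_3=Z-JAZ .
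$$
The three summands are orthogonal components of $Z$. So $Z_1,Z_2,Z_3,S$ are independent, and $Z_1$ is standard normal.

Let $\hat v=\sqrt n(\hat\beta-\beta)$. By \eqref{bilip} we have $|\hat v|\le C(|v|+|Z|)$. Hence $\hat\beta$ is an interior point of $B$ and satisfies the normal equations
$$
\langle Dy(\hat v)w,\ y(v)+Z-y(\hat v)\rangle_\sigma=0\qquad\mbox{for all }w\in\R^p .
$$
They imply $\hat v=v+Z_1\nu+Z_2+O_*(n^{-1/2})$ and $y(v)+Z-y(\hat v)=Z_3+O_*(n^{-1/2})$. Inserting both into the equation for $w=\nu$ and using \eqref{taylor}, we find
$$
\langle J\nu,y(\hat v)\rangle_\sigma=\langle J\nu,y(v)\rangle_\sigma+Z_1+n^{-1/2}\langle\ddot\mu[v+Z_1\nu+Z_2,\nu],Z_3\rangle_\sigma+O_*(e_n).
$$
Next, $\tau_\sigma/\tau_{\hat\sigma}=1+n^{-1/2}\omega^TS+O_*(1/n)$ with a bounded non-random vector $\omega$. So \eqref{r1} gives
$$
r_{\hat\sigma}(\hat v)=r_\sigma(\hat v)+n^{-1/2}(g(v)/\tau+Z_1)\,\omega^TS+O_*(e_n).
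$$
Write $r=r_\sigma(v)$. Combining the last two displays with the definition of $\rho$ and with \eqref{r3}, we arrive at
\begin{equation}\label{Texp}
T=L^++O_*(e_n),\qquad L=r+n^{-1/2}\Psi_0+(1+n^{-1/2}\Psi_1)Z_1,
\end{equation}
where
\begin{align*}
\Psi_0&=\langle\ddot\mu[v+Z_2,\nu],Z_3\rangle_\sigma-R(\Pi v+Z_2)+R(\Pi v)+\tau^{-1}g(v)\,\omega^TS,\\
\Psi_1&=\langle\ddot\mu[\nu,\nu],Z_3\rangle_\sigma+\omega^TS .
\end{align*}
These are functions of $W=(Z_2,Z_3,S)$, with $\EE\Psi_1=0$ and $\EE\Psi_0=-\kappa$, where $\kappa=\kappa_\sigma=\EE R(Z_2)$. The important point is that $\kappa$ does not depend on $v$. It is bounded and Lipschitz in $\sigma$. In linear models $G=0$, so that $\kappa=-\EE q(Z_2)/\tau$.

\medskip\noindent
\emph{Step 3: rejection probabilities.} Let $\tilde T$ be any random variable with $\tilde T=L^++O_*(e_n)$ on $\Omega$, and let $t\in[z/2,2z]$. For $|W|\le C\log n$ the inequality $L>t$ is equivalent to $Z_1>\zeta$, where $\zeta$ is a function of $W$ and
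$$
\zeta=t-r-n^{-1/2}\{\Psi_0+(t-r)\Psi_1\}+O\big(n^{-1}(1+|v|+|W|)^k\big).
$$
Suppose that $\Omega$ and exactly one of the events $\{\tilde T>t\}$ and $\{L>t\}$ occur. Then $|Z_1-\zeta|=O_*(e_n)=o(1)$, and in particular $|Z_1|\le C(1+|v|)$. Substituting this into the remainder gives $|Z_1-\zeta|\le Ce_n(1+|v|+|W|)^k$. As $Z_1$ is independent of $W$ and has a bounded density,
\begin{equation}\label{symm}
\PP_{b,\sigma}\big(\{\tilde T>t\}\,\triangle\,\{L>t\}\big)=O_*(e_n).
\end{equation}
A Taylor expansion of $\Phi(-\zeta)$ around $r-t$, followed by integration over $W$, now yields
\begin{equation}\label{prob}
\PP_{b,\sigma}(\tilde T>t)=\Phi(r-t-\kappa/\sqrt n)+O_*(e_n).
\end{equation}

\medskip\noindent
\emph{Step 4: the bootstrap quantile.} Put $z_n=z-\kappa_\sigma/\sqrt n$. If $\Gamma(v)=0$, then $r=O_*(e_n)$ by \eqref{r2}, and \eqref{prob} with $\tilde T=T$ shows that $c_n(b,\sigma)=z_n+O_*(e_n)$. On the event $\{T>0\}$, \eqref{nearest} allows us to apply this to $(\tilde\beta,\hat\sigma)$, with a larger $C_1$. Since $\kappa_{\hat\sigma}-\kappa_\sigma=O_*(n^{-1/2})$, we get
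$$
c_n(\tilde\beta,\hat\sigma)=z_n+O_*(e_n).
$$
Let $T_1=U+z_n$ if $T>0$, and $T_1=0$ otherwise. Then $T_1=L^++O_*(e_n)$, and $\{U>t\}=\{T_1>z_n+t\}$ for all $t\ge0$.

\medskip\noindent
\emph{Step 5: the margin.} Let $\vartheta=(b,\sigma)$ with $b\in B_0$. Fix $t_0\in(0,z/2)$ with $(z+2t_0)^2+t_0^2<\chi$. By \eqref{r2} and Steps 3 and 4, there is a non-random $E=O_*(e_n)$ such that
$$
r\le E,\qquad\PP_\vartheta(U>0)\le\Phi(r-z)+E,
$$
and such that $E$ bounds the probability in \eqref{symm} for $\tilde T=T_1$. If $\Phi(r-z)+E\le\alpha$, then $t_n(\vartheta)=0$.

Otherwise $r=o(1)$ and $\PP_\vartheta(U>0)\le\alpha+2E$. The event $\{\|JZ_2+Z_3\|_\sigma\le t_0,\ |S|\le1\}$ has probability bounded away from zero. On this event, and for $0\le t\le t_0$, the condition $z_n<L\le z_n+t$ means that $Z_1$ lies in a subinterval of $[0,z+2t_0]$ of length at least $t/2$, and it implies $\vartheta\in\Cc$. Therefore
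$$
\PP_\vartheta(0<U\le t,\ \vartheta\in\Cc)\ge ct-2E,\qquad0\le t\le t_0,
$$
and \eqref{margin} gives $t_n(\vartheta)\le4E/c$. In both cases $t_n(\vartheta)=O_*(e_n)$.

\medskip\noindent
\emph{Step 6: conclusion.} Now let $(b,\sigma)$ be one of the parameters in \eqref{loss}. On $\Omega$, every $(a,\varsigma)\in\Cc$ satisfies $1/4\le\varsigma_\ell/\sigma_\ell\le4$ and, by \eqref{bilip}, $\sqrt n|a-\beta|\le C(1+|v|+|Z|)$. So Step 5 shows that $\hat t=O_*(e_n)$. The test rejects if and only if $T_1-\hat t>z_n$. Hence \eqref{prob} with $\tilde T=T_1-\hat t$ gives
$$
\PP_{b,\sigma}(U>\hat t)=\Phi(r-z)+O(e_n).
$$
Since $\Gamma(v)\ge0$, equations \eqref{r2} and \eqref{r3} imply $r=\delta_n(b,\sigma)+O(e_n)$. Thus $\Lambda_n^*(\beta)=O(e_n)$. \hfill$\Box$

\paragraph{Proof of Theorem \ref{thm3}:}
Write $\Lambda_n=\Lambda_n(\phi_n,\beta)$ and fix $\sigma=(1,1)$.

\medskip\noindent
\emph{A smooth approximation of the boundary.} Assume that $\Lambda_n\to0$, and define
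$$
\pi_n(v)=\EE_{\beta+v/\sqrt n,\sigma}\phi_n,\qquad\psi_n(v')=\sqrt n\big(\psi(\beta'+v'/\sqrt n)-\beta''\big).
$$
The residuals $Y_{i,j}-\bar Y_i$ are independent of $\bar Y$, and their law does not depend on $v$. Hence $\pi_n(v)$ is the convolution of a $[0,1]$-valued function on $\R^K$ with a normal density, evaluated at $y(v)$, and the covariance matrix of this density has a non-singular limit. So the derivatives of $\pi_n$ up to order two are bounded on $\{|v|\le C_0\}$, uniformly in $n$. If $\mu$ is infinitely differentiable, this holds for every order.

The functions $\psi_n$ are uniformly Lipschitz and vanish at 0. For small $\theta>0$, the points $(v',\psi_n(v')-t)$ with $|v'|\le\theta$ and $0\le t\le\theta$ therefore take part in the supremum \eqref{loss}. By \eqref{vertical} there is $c_1>0$ with
$$
|\pi_n(v',\psi_n(v'))-\alpha|\le\Lambda_n,\qquad\pi_n(v',\psi_n(v')-t)\ge\alpha+c_1t-\Lambda_n .
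$$
Apply the mean value theorem with a small fixed $t=t_1$ and use the bound on the second derivatives. For large $n$ we obtain $\partial\pi_n/\partial v''\le-c_1/2$ in the strip $|v'|\le\theta$, $|v''-\psi_n(v')|\le t_1$. In this strip the equation $\pi_n(v',v'')=\alpha$ thus has a unique solution $v''=f_n(v')$, and
\begin{equation}\label{approx}
\sup_{|v'|<\theta}|f_n(v')-\psi_n(v')|\le C\Lambda_n .
\end{equation}
By the implicit function theorem, the derivatives of $f_n$ are bounded uniformly in $n$, up to the same order as those of $\pi_n$.

\medskip\noindent
\emph{Proof of (1).} By the concavity statement in Lemma \ref{lem1}, $\psi_n$ converges locally uniformly to the directional derivative of $\psi$ at $\beta'$, which is positively homogeneous. By \eqref{approx}, this limit is near 0 a uniform limit of functions with bounded second derivatives. It is therefore differentiable at 0, and hence linear. So $\psi$ is differentiable at $\beta'$.

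\medskip\noindent
\emph{Proof of (2).} Let $b=(\beta',\beta''-\theta/\sqrt n)$, and let $a$ be a minimizer in \eqref{delta} for $\sigma$. It is also a minimizer for $\varsigma=(1+n^{-1/2})\sigma$. For small fixed $\theta>0$, \eqref{nearest} shows that both $a$ and $b$ take part in the supremum \eqref{loss}. By \eqref{vertical}, $\delta=\delta_n(b,\sigma)$ is bounded away from 0 and $\infty$. The statistic
$$
\xi=\sqrt n\,\frac{\langle\bar Y-\mu(a),\mu(b)-\mu(a)\rangle_\sigma}{\|\mu(b)-\mu(a)\|_\sigma}
$$
is standard normal under $\PP_{a,\sigma}$, and $d\PP_{b,\sigma}/d\PP_{a,\sigma}=e^{\delta\xi-\delta^2/2}$. Therefore
\begin{multline*}
\EE_{a,\sigma}\big[(1\{\xi>z\}-\phi_n)(e^{\delta\xi}-e^{\delta z})\big]\\
=e^{\delta^2/2}\{\Phi(\delta-z)-\EE_{b,\sigma}\phi_n\}-e^{\delta z}\{\alpha-\EE_{a,\sigma}\phi_n\}\le C\Lambda_n ,
\end{multline*}
and the integrand is non-negative. The same holds under $\varsigma$, with $\xi$ and $\delta$ divided by $1+n^{-1/2}$. Consider the event
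$$
I=\{z(1+\tfrac13n^{-1/2})\le\xi\le z(1+\tfrac23n^{-1/2})\}.
$$
On $I$ the first of the two Neyman--Pearson tests rejects and the second does not. In both integrands the difference of exponentials has modulus at least $c/\sqrt n$ there. Hence
$$
\EE_{a,\sigma}[(1-\phi_n)1_I]+\EE_{a,\varsigma}[\phi_n1_I]\le C\sqrt n\,\Lambda_n .
$$
Under $\PP_{a,\sigma}$ we have $\sum_{i,j}(Y_{i,j}-\mu_i(a))^2=\xi^2+H$, where $H$ is $\chi^2_{n-1}$-distributed and independent of $\xi$. On $\{H\ge n\}$,
$$
\log\frac{d\PP_{a,\varsigma}}{d\PP_{a,\sigma}}\ge-n\log(1+n^{-1/2})+\frac n2\big\{1-(1+n^{-1/2})^{-2}\big\}=-1+o(1).
$$
So the sum of the two expectations is at least $c\,\PP_{a,\sigma}(I)\,\PP_{a,\sigma}(H\ge n)\ge c/\sqrt n$. This proves $\Lambda_n\ge c/n$.

\medskip\noindent
\emph{Proof of (3).} Suppose that the inequality fails. Then $\Lambda_n=O(n^{-s_1/2})$ for some $s_1>s(\beta)$, and $s_1\le2$ by part (2). Choose $s\in(s(\beta),s_1)$ with $s\ne1$. We show that \eqref{holder} holds for this $s$, which contradicts the definition of $s(\beta)$.

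For $j\ge j_0$, with $j_0$ large, put $h_j=2^{-j}$ and $F_j(w)=h_jf_{4^j}(w/h_j)$ for $w\in\R^{p-1}$ with $|w|<\theta h_j$. By \eqref{approx},
$$
|\psi(\beta'+w)-\beta''-F_j(w)|\le Ch_j^{1+s_1}.
$$
Let $G_j=F_{j+1}-F_j$ on $\{|w|<\theta h_{j+1}\}$. On the ball of radius $\theta/2$, the function $f=h_j^{-1}G_j(h_j\,\cdot)$ is of order $h_j^{s_1}$, and its derivatives of every order are bounded uniformly in $j$. We apply the interpolation inequality $\|D^if\|_\infty\le C\|f\|_\infty^{1-i/k}\|f\|_{C^k}^{i/k}$ on this ball, with $k$ so large that $s_1(1-3/k)\ge s$. This gives
$$
\|D^iG_j\|_\infty\le Ch_j^{1+s-i},\qquad i=0,1,2,3 .
$$
Let $i_0\in\{1,2\}$ satisfy $i_0<1+s<i_0+1$. Let $Q_0$ be the sum of the Taylor polynomials of degree $i_0$ at 0 of $F_{j_0}$ and of all $G_j$, $j\ge j_0$. The series converges by the last estimate. If $\theta h_{l+1}\le|w|<\theta h_l$ with $l\ge j_0$, then $F_l(w)=F_{j_0}(w)+\sum_{j_0\le j<l}G_j(w)$. Taylor's formula therefore shows that $|\psi(\beta'+w)-\beta''-Q_0(w)|$ is at most
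$$
Ch_l^{1+s_1}+C|w|^{i_0+1}\Big(1+\sum_{j_0\le j<l}h_j^{s-i_0}\Big)+C\sum_{j\ge l}\sum_{i=0}^{i_0}h_j^{1+s-i}|w|^i\le C|w|^{1+s}.
$$
This is \eqref{holder}, and the inequality in (3) is proved. It applies in particular to the test \eqref{test}. The reverse inequality for this test follows from Theorem \ref{thm2}(3), applied to every $s\in(0,s(\beta))$, or from $\Lambda_n^*(\beta)\le1$ if $s(\beta)=0$. \hfill$\Box$

\end{document}
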